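# Zero duality gap for convex programs: extreme test functionals and the largest class of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cone-convex constraint on a locally convex space, with values in a normed space and with non-empty feasible set $A$. Ernst and Volle proved that a zero duality gap for all continuous linear objectives implies a zero gap on a class $\Xi(A)$ of convex objectives. We weaken the hypothesis and enlarge the conclusion. If $A$ has an interior point $a$, it suffices that the gap be *finite* for the linear objectives bounded below on $A$, and zero for the objectives $-u$ with $u$ an *extreme point* of the polar of $A-a$. When the space is normed or $A$ has interior, we characterize all the sets of functionals which can play this role. In a Banach space, the finiteness assumption is superfluous for all $A$ with interior exactly when the dimension is finite, and for all bounded $A$ with interior exactly when the space contains no copy of $c_0$. We also find the largest class of objectives, convex or bounded below, for which the penalty form of the conclusion holds. Its convex part is $\Xi(A)$ in metrizable spaces, and can be larger otherwise.

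## 1. Introduction

Champion [6], Ban & Song [1] and Jeyakumar & Li [14] described constraints which produce no duality gap for any sufficiently regular objective. Ernst & Volle [8] unified these results in a theorem about families of objectives lying between the dual space and a class $\Xi(A)$. This article determines how far both bounds can be moved. We begin by recalling the setting.

### 1.1. Convex programs

Let $X$ be a real Hausdorff locally convex space. Its dual $X^*$ carries the weak\* topology. For $C\subset X$, we write $\sigma_C$ for the support function and $C^\circ=\{u\in X^*:\sigma_C(u)\le1\}$ for the polar. The *barrier cone* of $C$ is $\operatorname{dom}\sigma_C$.

Let $Y\neq\{0\}$ be a normed space ordered by a closed convex pointed cone $S$, with a greatest element $\infty_Y$ adjoined. As in [8], $\Gamma_0(X,Y,S)$ denotes the proper $S$-convex mappings $g:X\to Y\cup\{\infty_Y\}$ which are lower semi-continuous in the following sense: if $y\le_S g(x)$ and $\varepsilon>0$, then $g$ maps a neighborhood of $x$ into $(y+\varepsilon B_Y+S)\cup\{\infty_Y\}$, where $B_Y$ is the unit ball.

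Throughout, $A=g^{-1}(-S)$ is non-empty, and
$$B=\operatorname{dom}\sigma_A .$$
For a convex $f:X\to\mathbb R\cup\{+\infty\}$ whose domain meets $A$, the program $P(f,g)$ has value $\inf_A f$. Its dual has value
$$\operatorname{Sup}D(f,g)=\sup_{\lambda\in S^+}\ \inf_{x\in\operatorname{dom}g}\big(f(x)+\langle\lambda,g(x)\rangle\big),$$
where $S^+$ is the dual cone. The duality gap is zero when these two values coincide.

Let $\Gamma(A)$ be the set of lower semi-continuous convex functions $p:X\to[0,+\infty]$ with $p^{-1}(0)=A$. We say that $p$ *penalizes* $f$ if $\sup_{r>0}\inf_X(f+rp)=\inf_Af$.

The Courant–Beltrami function is $p_{CB}(x)=\operatorname{dist}(g(x),-S)$, with value $+\infty$ off $\operatorname{dom}g$. By [8, Proposition 1 and Theorem 1], it belongs to $\Gamma(A)$, and for $f$ as above
$$\operatorname{Sup}D(f,g)=\sup_{r>0}\inf_X(f+r\,p_{CB}).\tag{1}$$
Conversely, each $p\in\Gamma(A)$ is a scalar constraint equal to its own Courant–Beltrami function. We may therefore work with $\Gamma(A)$.

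### 1.2. A criterion for all linear objectives: the theorem by Ernst & Volle

For $p\in\Gamma(A)$ and $u\in X^*$, set
$$h_p(u)=-\sup_{r>0}\inf_X(-u+rp)=\inf_{r>0}r\,p^*(u/r).$$
This is the directional derivative of $p^*$ at $0$. For $u\in B$, the duality gap of the objective $-u$ is $h_p(u)-\sigma_A(u)$.

The class $\Xi(A)$ consists of the convex functions $f$ whose domain meets $A$ and which have the following property: whenever $\inf_Xf<s<\inf_Af$, some $u\in X^*$ satisfies $\sigma_A(u)<\inf_{[f\le s]}u$. It contains the convex functions which are finite and continuous at a point of $A$ and, in Banach spaces, the lower semi-continuous ones qualified in the sense of Attouch–Brézis [8, Propositions 3 and 5].

**Theorem [Ernst & Volle].** *Let $p\in\Gamma(A)$ and $X^*\subset\mathcal F\subset\Xi(A)$. The following are equivalent:*

*(i) $p$ penalizes every member of $\mathcal F$;*

*(ii) $h_p=\sigma_A$;*

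*(iii) $h_p$ is lower semi-continuous;*

*(iv) $\overline{A+L}=\bigcap_{\varepsilon>0}\overline{[p\le\varepsilon]+L}$ for every closed linear subspace $L$.*

This is [8, Theorem 3]. Combined with (1), it gives the duality theorem [8, Theorem 4]. Criteria bearing on one given program, rather than on its constraints alone, can be found in [3] and [10]. The feasible sets in $\mathbb R^d$ which never produce a gap are studied in [9].

### 1.3. Sequences and extreme points: theorems by Rainwater, Simons and Fonf

Let $D$ be a compact convex subset of the dual of a Banach space, and $(x_n)$ a *bounded* sequence. Extending a theorem of Rainwater [18], Simons [20] proved that $u\mapsto\limsup_n\langle u,x_n\rangle$ has the same supremum on $D$ as on its set of extreme points $\operatorname{ext}D$. The geometric counterpart of this equality is the (I)-generation of Fonf & Lindenstrauss [13]; see [4, 15], and [5] for one-sided variants, again with bounded sequences. Fonf [12] showed that, in a Banach space not containing $c_0$, a sequence which is pointwise bounded on the extreme points of the dual ball is bounded.

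The restriction to bounded sequences is a real obstacle here. In a reflexive space, the weak cluster points of a bounded sequence with $p(x_n)\to0$ are feasible, so only unbounded sequences can cause a gap for a linear objective.

### 1.4. Plan and scope of the paper

The theorem of Ernst & Volle raises three questions.

a) *What is the largest class of objectives penalized by every $p\in\Gamma(A)$ with $h_p=\sigma_A$?*

b) *If the linear objectives are only known to have finite gaps, for which of them must one check that the gap is zero?*

c) *When is the finiteness assumption in b) superfluous?*

Theorem 1 answers a) among functions which are convex or bounded below. Our central result, Theorem 2, shows that the extreme points of a polar set suffice in b). It rests on a version of the Rainwater–Simons theorem for sequences which are only pointwise bounded from above. Theorem 3 characterizes all the sufficient sets when $X$ is normed or $A$ has interior. Question c) is treated in Theorem 4 for $\mathbb R^d$, and in Theorem 5 for extreme points in Banach spaces. Theorem 6 combines these results into a statement containing the theorem of Ernst & Volle.

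## 2. The largest class of objectives: an answer to question a)

### 2.1. Penalty functions and sequences

Call $f:X\to\mathbb R\cup\{+\infty\}$ an *objective* if its domain meets $A$ and it is convex or bounded below. The first lemma is standard.

**Lemma 1.** *For every objective $f$ and every $p\in\Gamma(A)$,*
$$\sup_{r>0}\inf_X(f+rp)=\lim_{\varepsilon\downarrow0}\ \inf_{[p\le\varepsilon]}f .$$
*Hence $p$ penalizes $f$ if and only if $\liminf f(x_n)\ge\inf_Af$ whenever $p(x_n)\to0$.*

*Proof of Lemma 1:* The inequality $\le$ follows from $\inf_X(f+rp)\le\inf_{[p\le\varepsilon]}f+r\varepsilon$.

Conversely, let $s$ be a real number smaller than the limit, and choose $\varepsilon$ with $f\ge s$ on $[p\le\varepsilon]$. If $f$ is bounded below, then $f+rp\ge s$ for large $r$. If $f$ is convex, take $a\in A\cap\operatorname{dom}f$. When $\varepsilon<p(x)<\infty$, the point $a+\frac{\varepsilon}{p(x)}(x-a)$ lies in $[p\le\varepsilon]$, so convexity gives $f(x)\ge f(a)-(f(a)-s)p(x)/\varepsilon$. Thus $f+rp\ge s$ as soon as $r>(f(a)-s)/\varepsilon$. ∎

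In particular,
$$h_p=\inf_{\varepsilon>0}\sigma_{[p\le\varepsilon]},\qquad\text{and}\qquad p(x_n)\to0\ \Rightarrow\ \limsup_n\langle u,x_n\rangle\le h_p(u).\tag{2}$$
So $h_p$ is sublinear, $h_p\ge\sigma_A$, and
$$\{x:\langle u,x\rangle\le h_p(u)\ \ \forall u\in X^*\}=\bigcap_{\varepsilon>0}[p\le\varepsilon]=A.\tag{3}$$
By the Fenchel–Moreau theorem, $\sigma_A$ is the lower semi-continuous envelope of $h_p$.

For $a\in A$ and $0<\varepsilon<1$ we have $a+\varepsilon([p\le1]-a)\subset[p\le\varepsilon]$. Therefore
$$\operatorname{dom}h_p=\operatorname{dom}\sigma_{[p\le1]}.\tag{4}$$

The next lemma turns a sequence into a constraint.

**Lemma 2.** *Given a sequence $(x_n)$ in $X$, set*
$$\varphi(u)=\max\{\sigma_A(u),\ \limsup_n\langle u,x_n\rangle\}.\tag{5}$$
*Suppose that every $x$ with $\langle\cdot,x\rangle\le\varphi$ belongs to $A$. Then there is $p\in\Gamma(A)$ with $p(x_n)\le1/n$ and $h_p=\varphi$. If $X$ is normed, $p$ can be taken $1$-Lipschitz.*

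*Proof of Lemma 2:* The function
$$\psi(u)=\max\{\sigma_A(u),\ \sup_n(\langle u,x_n\rangle-1/n)\}$$
is convex and lower semi-continuous, and $\psi(0)=0$. Let $p$ be its conjugate on $X$. Then $p\ge0$, $p=0$ on $A$, $p(x_n)\le1/n$ and $p^*=\psi$.

As $r\to\infty$, the quantity
$$r\psi(u/r)=\max\{\sigma_A(u),\ \sup_n(\langle u,x_n\rangle-r/n)\}$$
decreases to $\varphi(u)$. If $p(x)=0$, then $\langle\cdot,x\rangle\le\psi$. By homogeneity $\langle\cdot,x\rangle\le\varphi$, so $x\in A$. Hence $p\in\Gamma(A)$ and $h_p=\varphi$.

In a normed space, redefine $\psi$ as $+\infty$ outside the dual unit ball. The argument is unchanged, and $p$ becomes $1$-Lipschitz. ∎

### 2.2. A class of objective functions

**Definition 1.** A sequence $(x_n)$ is *scalarly feasible* if $\limsup_n\langle u,x_n\rangle\le\sigma_A(u)$ for all $u\in X^*$. The class $\Sigma(A)$ consists of the objectives $f$ such that $\liminf f(x_n)\ge\inf_Af$ for every scalarly feasible sequence.

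This class contains non-convex functions. For instance, the minimum of finitely many members which are bounded below is again a member.

**Theorem 1.** *An objective is penalized by every $p\in\Gamma(A)$ with $h_p=\sigma_A$ if and only if it belongs to $\Sigma(A)$. Moreover $\Xi(A)\subset\Sigma(A)$, and if $X$ is metrizable, every convex member of $\Sigma(A)$ lies in $\Xi(A)$.*

*Proof of Theorem 1:* If $h_p=\sigma_A$, every sequence with $p(x_n)\to0$ is scalarly feasible, by (2). Conversely, for every scalarly feasible sequence, Lemma 2 provides $p\in\Gamma(A)$ with $h_p=\sigma_A$ and $p(x_n)\to0$. The first assertion now follows from Lemma 1.

Let $f\in\Xi(A)$ and $\inf_Xf<s<\inf_Af$. The separating functional shows that a scalarly feasible sequence has only finitely many terms in $[f\le s]$. Hence $f\in\Sigma(A)$.

Finally, let $f$ be a convex objective outside $\Xi(A)$. By the Hahn–Banach theorem, $0\in\overline{[f\le s]-A}$ for some $s<\inf_Af$. If $X$ is metrizable, there are $x_n\in[f\le s]$ and $a_n\in A$ with $x_n-a_n\to0$. The sequence $(x_n)$ is scalarly feasible, so $f\notin\Sigma(A)$. ∎

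**Example 1.** Without metrizability, $\Sigma(A)\setminus\Xi(A)$ can contain a lower semi-continuous convex function. Let $X$ have algebraic basis $(e_{ik})_{i,k\ge1}$, and give it the finest locally convex topology. Let $V$ have basis $(v_i)_{i\ge0}$, and define $L:X\to V$ by $Le_{ik}=v_0/i+v_i/k$. Put $A=\ker L$, and
$$f(x)=-\textstyle\sum x_{ik}\ \text{ if all }x_{ik}\ge0,\qquad f(x)=+\infty\ \text{ otherwise}.$$
Then $\inf_Af=0$.

If $(x^n)$ is scalarly feasible, every linear form on $V$ tends to $0$ along $(Lx^n)$. This forces all the $Lx^n$ into a single space $\operatorname{span}\{v_0,\dots,v_m\}$. When $f(x^n)$ is finite, it follows that $x^n_{ik}=0$ for $i>m$, so $-f(x^n)\le m\,(Lx^n)_0\to0$. Thus $f\in\Sigma(A)$.

On the other hand, every $u\in B$ has the form $\lambda\circ L$ with $\lambda$ linear, so $\lim_i\lim_k\langle u,e_{ik}\rangle=0=\sigma_A(u)$. Since every $e_{ik}$ lies in $[f\le-1]$, we have $f\notin\Xi(A)$.

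## 3. Test sets: an answer to question b)

We say that $p\in\Gamma(A)$ has *finite gaps* if $h_p<+\infty$ on $B$. By (4), this means that $A$ and $[p\le1]$ have the same barrier cone.

**Definition 2.** A set $T\subset B$ is a *test set* for $A$ if
$$h_p=\sigma_A\text{ on }T\quad\Longrightarrow\quad h_p=\sigma_A\text{ on }X^*$$
for every $p\in\Gamma(A)$ with finite gaps. It is a *strong test set* if the implication holds for every $p\in\Gamma(A)$.

Since $h_p=\sigma_A=+\infty$ off $B$, the set $B$ itself is a strong test set.

### 3.1. Sequences bounded from above

For $z=(u,\alpha)\in X^*\times\mathbb R$ and $x\in X$, write $[z,x]=\langle u,x\rangle-\alpha$. The following gliding hump argument replaces the boundedness of the sequence.

**Lemma 3.** *Let $Q\subset X^*\times\mathbb R$ be a compact convex set containing $0$. Let $(x_n)$ satisfy $\sup_n[z,x_n]<\infty$ for each $z\in Q$, and set $N=\{z:\limsup_n[z,x_n]\le0\}$. Then*
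$$\bigcap_{\varepsilon>0}(N+\varepsilon Q)=N.$$

*Proof of Lemma 3:* Suppose that $z$ belongs to the intersection but not to $N$. Passing to a subsequence, we may assume $[z,x_n]\ge2\delta>0$ for all $n$. For each $\varepsilon>0$ there is $r\in\varepsilon Q$ with $z-r\in N$, and such an $r$ satisfies $\liminf_n[r,x_n]\ge2\delta$.

Put $M_n=\max_Q|[\cdot,x_n]|$. We can therefore choose inductively, in this order, $\varepsilon_j\in(0,2^{-j}]$, $r_j\in\varepsilon_jQ$ and $n_j>n_{j-1}$ such that
$$\varepsilon_jM_{n_i}\le2^{-j}\quad(i<j),\qquad[r_i,x_{n_j}]\ge\delta\quad(i\le j).$$
The partial sums of $\sum r_i$ lie in $Q$, so they have a cluster point $r\in Q$. For each $j$,
$$[r,x_{n_j}]=\sum_{i\le j}[r_i,x_{n_j}]+\sum_{i>j}[r_i,x_{n_j}]\ge j\delta-1 .$$
This contradicts the hypothesis at the point $r$. ∎

**Proposition 1.** *Let $D\subset X^*$ be non-empty, compact and convex. If $\sup_n\langle u,x_n\rangle<\infty$ for each $u\in D$, then*
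$$\sup_{u\in D}\ \limsup_n\langle u,x_n\rangle=\sup_{u\in\operatorname{ext}D}\ \limsup_n\langle u,x_n\rangle .$$

*Proof of Proposition 1:* Let $M$ be a real number larger than the right-hand side. The sets
$$D_m=\{v\in D:\langle v,x_n\rangle\le M\ \ \forall n\ge m\}$$
are compact and convex, increase with $m$, and cover $\operatorname{ext}D$.

Fix $u\in D$. By the Choquet–Bishop–de Leeuw theorem [17, Section 4], $u$ is the barycenter of a Radon probability $\mu$ on $D$ which vanishes on every compact $G_\delta$ set disjoint from $\operatorname{ext}D$. By Urysohn's lemma, each compact subset of $D\setminus\bigcup D_m$ is contained in a compact $G_\delta$ subset of $D\setminus\bigcup D_m$. Hence $\mu(\bigcup D_m)=1$.

Given $\varepsilon\in(0,1)$, choose $m$ with $\eta=1-\mu(D_m)\le\varepsilon$. Taking barycenters of the two parts of $\mu$, we get $u=(1-\eta)v+\eta w$ with $v\in D_m$ and $w\in D$. Set $Q=\{t(w',M):0\le t\le1,\ w'\in D\}$. In the notation of Lemma 3,
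$$(u,M)=(1-\eta)(v,M)+\eta(w,M)\in N+\varepsilon Q .$$
Lemma 3 gives $(u,M)\in N$, that is, $\limsup_n\langle u,x_n\rangle\le M$. ∎

### 3.2. Extreme functionals

**Theorem 2.** *Let $U\subset X$ be a bounded set with $0\in\operatorname{int}(A+U)$, and put $D=(A+U)^\circ$. If $p\in\Gamma(A)$ has finite gaps, then*
$$\sup_D\,(h_p+\sigma_U)=\sup_{\operatorname{ext}D}\,(h_p+\sigma_U).\tag{6}$$
*Consequently, $\operatorname{ext}D$ is a test set for $A$.*

One may take $U=\{-a\}$ when $a\in\operatorname{int}A$. In a normed space, one may take for $U$ the unit ball centered at $-a$, for any $a\in A$. In the latter case, the gain depends on the geometry of the dual norm.

*Proof of Theorem 2:* The set $D=\{\sigma_A+\sigma_U\le1\}$ is contained in $B$, and it is compact by the Alaoglu–Bourbaki theorem.

Fix $u\in D$. Choose $y_n\in[p\le1/n]$ and $y_n'\in U$ with $\langle u,y_n\rangle\to h_p(u)$ and $\langle u,y_n'\rangle\to\sigma_U(u)$. By (2), the sequence $x_n=y_n+y_n'$ satisfies
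$$\limsup_n\langle v,x_n\rangle\le h_p(v)+\sigma_U(v)<\infty\qquad\forall v\in D,$$
with equality at $v=u$. Proposition 1 yields (6).

Suppose now that $h_p=\sigma_A$ on $\operatorname{ext}D$. By (6), $h_p+\sigma_U\le1$ on $D$. For $u\in B\setminus\{0\}$, the number $c=\sigma_A(u)+\sigma_U(u)$ is finite and positive, and $u/c\in D$. Hence $h_p(u)+\sigma_U(u)\le c$, which means $h_p(u)\le\sigma_A(u)$. ∎

Relation (6) also gives information when the gaps do not vanish.

**Corollary 1.** *Let $0\in\operatorname{int}A$. Suppose that $p=p_{CB}$ has finite gaps and that $h_p\le M$ on $\operatorname{ext}A^\circ$, where $M\ge1$. Then every convex $f$ which is finite and continuous at a point of $A$ satisfies*
$$\inf_{MA}f\le\operatorname{Sup}D(f,g)\le\inf_Af .$$

*Proof of Corollary 1:* By (6) with $U=\{0\}$, we have $h_p\le\sigma_{MA}$. So every sequence with $p(x_n)\to0$ is scalarly feasible for $MA$. Since $f\in\Xi(MA)\subset\Sigma(MA)$, the conclusion follows from (1) and Lemma 1. ∎

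**Example 2.** Let $X=C(\Omega)$, with $\Omega$ compact Hausdorff, and let $A=\{x:x\le\psi\}$ with $\psi\in X$. For $U=\{1-\psi\}$, the set $D$ consists of the positive measures of mass at most $1$. Thus, for any constraint describing $A$ with finite gaps, it suffices to test the objectives $x\mapsto-x(\omega)$, $\omega\in\Omega$.

### 3.3. A characterization of test sets

Put $K=\operatorname{epi}\sigma_A$ and, for $T\subset B$,
$$W_T=\{(u,\alpha):u\in T,\ \alpha>\sigma_A(u)\}.$$
A *$T$-exhaustion* is an increasing sequence of closed convex cones $K_n$, with $(0,1)\in K_n\subset K$, whose union contains $W_T$ and is dense in $K$.

If $X$ is normed or $A$ has interior, there is a compact convex set $Q$ with $0\in Q$ and $K=\mathbb R_+Q$. In the first case, take $Q=\{(u,\alpha)\in K:\|u\|+|\alpha|\le1\}$. In the second, take $Q=\{(u,\alpha)\in K:\alpha-\langle u,a\rangle\le1\}$ with $a\in\operatorname{int}A$.

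The condition below is modelled on (I)-generation [13]. The difference is that the error term must itself lie in $K$.

**Theorem 3.** *Let $T\subset B$.*

*(i) Suppose that $X$ is normed or $\operatorname{int}A\ne\emptyset$, and let $Q$ be as above. Then $T$ is a test set if and only if*
$$W_B\subset\bigcup_n(K_n+\varepsilon Q)\quad\text{for every $T$-exhaustion and every }\varepsilon>0.\tag{7}$$

*(ii) For arbitrary $X$ and $A$, the set $T$ is a strong test set if and only if (7) holds with $Q=\{0\}$.*

*Proof of Theorem 3:* Assume (7), and let $h_p=\sigma_A$ on $T$. The cones $K_n=\operatorname{epi}\sigma_{[p\le1/n]}$ form a $T$-exhaustion. Indeed, their union contains the strict epigraph of $h_p$, and the envelope of $h_p$ is $\sigma_A$.

In case (ii), relation (7) gives $h_p\le\sigma_A$ at once. In case (i), assume that $p$ has finite gaps, and let $(u,\alpha)\in W_B$. Choose $x_n\in[p\le1/n]$ with $\langle u,x_n\rangle\to h_p(u)$. By (2), Lemma 3 applies to this sequence, and its set $N$ contains every $K_n$. So (7) gives $(u,\alpha)\in N$, that is, $h_p(u)\le\alpha$. Hence $h_p=\sigma_A$.

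Conversely, suppose that (7) fails. Then some $z_0=(u_0,\alpha_0)\in W_B$ lies outside all the closed convex sets $K_n+\varepsilon Q$. By separation, there are linear forms $\ell_n(u,\alpha)=\langle u,y_n\rangle-\alpha t_n$ such that
$$\ell_n(z_0)=1,\qquad\ell_n\le0\text{ on }K_n,\qquad\ell_n\le1/\varepsilon\text{ on }Q .$$
Since $(0,1)\in K_n$, we have $t_n\ge0$. Fix $a\in A$, and put
$$c=\frac1{\alpha_0-\langle u_0,a\rangle}>0,\qquad x_n=\frac{y_n+ca}{t_n+c}.$$
Then $[z,x_n]=(\ell_n(z)+c[z,a])/(t_n+c)$, and $[z,a]\le0$ on $K$. It follows that
$$[z_0,x_n]=0,\qquad[\cdot,x_n]\le0\text{ on }K_n,\qquad[\cdot,x_n]\le\frac1{c\varepsilon}\text{ on }Q .$$

Define $\varphi$ by (5). Its epigraph contains $\bigcup K_n$, so $\varphi=\sigma_A$ on $T$. If $\langle\cdot,x\rangle\le\varphi$, then $[\cdot,x]\le0$ on $\bigcup K_n$, hence on $K$, so $x\in A$. Lemma 2 therefore gives $p\in\Gamma(A)$ with $h_p=\varphi$.

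We have $h_p(u_0)\ge\alpha_0>\sigma_A(u_0)$. In case (i), $h_p$ is also finite on $B$, because $K=\mathbb R_+Q$. So $T$ is not a test set in case (i), and not a strong test set in case (ii). ∎

For solid cones the answer is explicit, and shows that Theorem 2 is sharp.

**Proposition 2.** *Let $X$ be a separable normed space. Let $A$ be a closed convex cone with non-empty interior, which is neither $X$ nor a half-space. Then $T\subset B$ is a test set if and only if it contains a non-zero point of every extreme ray of $B$.*

*Proof of Proposition 2:* Take $e\in\operatorname{int}A$. The set $\Delta=\{u\in B:\langle u,e\rangle=-1\}$ is a compact metrizable base of $B$, with more than one point. Also $\sigma_A=0$ on $B$. Since $\operatorname{ext}(A-e)^\circ=\{0\}\cup\operatorname{ext}\Delta$, sufficiency follows from Theorem 2.

Suppose that $T$ contains no positive multiple of some $u_0\in\operatorname{ext}\Delta$. By Choquet's lemma [11, Chapter 3], the open slices containing $u_0$ form a neighborhood base of $u_0$ in $\Delta$. Choose such slices $\{u\in\Delta:\langle u,y_n\rangle>\beta_n\}$ with diameters tending to $0$, and set
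$$x_n=\frac{y_n+\beta_ne}{\langle u_0,y_n\rangle-\beta_n}.$$
Then $\langle u_0,x_n\rangle=1$, while for each $u\in\Delta\setminus\{u_0\}$ we have $\langle u,x_n\rangle\le0$ for large $n$.

So the function (5) equals $1$ at $u_0$ and vanishes on $\Delta\setminus\{u_0\}$. The latter set is dense in $\Delta$, so Lemma 2 applies. It yields a constraint with finite gaps, with zero gap on $T$, and with a positive gap at $u_0$. ∎

## 4. Removing the finiteness assumption: an answer to question c)

### 4.1. Euclidean spaces

For $M\subset B$, write $A_M=\{x:\langle u,x\rangle\le\sigma_A(u)\ \ \forall u\in M\}$. Faces are understood to be non-empty. The curve used in the next proof comes from the lexicographic description of faces [16]; such curves also appear in [7].

**Theorem 4.** *Let $X=\mathbb R^d$ and $T\subset B$. The following are equivalent:*

*(i) $T$ is a strong test set;*

*(ii) $T$ is a test set;*

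*(iii) $A_{T\cap\Phi}=A_\Phi$ for every face $\Phi\ne B$ of the cone $B$.*

*Proof of Theorem 4:* The implication (i) ⇒ (ii) is trivial.

(ii) ⇒ (iii). Suppose that $q\in A_{T\cap\Phi}\setminus A_\Phi$ for a face $\Phi\neq B$. Set $B_0=B$. As long as $B_{i-1}\ne\Phi$, the face $\Phi$ misses $\operatorname{ri}B_{i-1}$. By [19, Theorem 11.6], some $v_i$ is then non-positive on $B_{i-1}$, zero on $\Phi$, and not identically zero on $B_{i-1}$. Put $B_i=B_{i-1}\cap v_i^\perp$. The dimensions decrease, so $B_k=\Phi$ for some $k$.

Consider
$$x_n=q+\sum_{i=1}^kn^{k+1-i}v_i .$$
Then $\langle u,x_n\rangle\to-\infty$ for $u\in B\setminus\Phi$, and $\langle u,x_n\rangle=\langle u,q\rangle$ for $u\in\Phi$. So the function (5) is finite on $B$, equals $\sigma_A$ on $T\cup\operatorname{ri}B$, and exceeds $\sigma_A$ somewhere on $\Phi$. Since $A_{\operatorname{ri}B}=A$ by [19, Theorem 7.5], Lemma 2 applies and contradicts (ii).

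(iii) ⇒ (i). Let $h_p=\sigma_A$ on $T$. Let $\Phi$ be any face of $B$, and put $V=\operatorname{span}\Phi$, so that $B\cap V=\Phi$. The set
$$C=\{x:\langle u,x\rangle\le h_p(u)\ \ \forall u\in V\}$$
equals $A_\Phi$. For $\Phi=B$ this is (3). Otherwise it follows from $A_\Phi\subset C\subset A_{T\cap\Phi}$ and (iii).

Let $\iota_V$ be the indicator function of $V$. The closure of the sublinear function $h_p+\iota_V$ is thus $\sigma_{A_\Phi}=\sigma_A+\iota_V$, whose domain is $\Phi$. By [19, Theorem 7.4 and Corollary 7.4.1], $h_p=\sigma_A$ on $\operatorname{ri}\Phi$. The relative interiors of the faces cover $B$ [19, Theorem 18.2], so (i) holds. ∎

In particular, no functional in $\operatorname{ri}B$ ever needs testing in $\mathbb R^d$. No test at all is needed exactly when $B$ has no face other than itself and, possibly, $\{0\}$. This special case belongs to the circle of ideas of [9].

### 4.2. Banach spaces

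For symmetric $A$, the boundedness statement behind part (ii) below is Fonf's theorem [12]. We adapt his method to one-sided bounds.

**Theorem 5.** *Let $X$ be a Banach space, and let $A$ range over its closed convex subsets with $0\in\operatorname{int}A$.*

*(i) The set $\operatorname{ext}A^\circ$ is a strong test set for every $A$ if and only if $\dim X<\infty$.*

*(ii) It is a strong test set for every bounded $A$ if and only if $X$ contains no isomorphic copy of $c_0$.*

*Proof of Theorem 5:* (i) In finite dimension, apply Theorems 2 and 4. Otherwise, take a biorthogonal sequence $(e_i,u_i)$ with $\|u_i\|\le1/i$, and set
$$A=\{x:\langle u_i,x\rangle\le1\ \ \forall i\},\qquad p(x)=\sup_i\,i^{-3}(\langle u_i,x\rangle-1)^+ .$$
Milman's converse to the Krein–Milman theorem gives $\operatorname{ext}A^\circ\subset\{0,u_1,u_2,\dots\}$, and $h_p(u_i)=1=\sigma_A(u_i)$. The functional $u=\sum i^{-2}u_i$ belongs to $B$. However, $\varepsilon i^3e_i\in[p\le\varepsilon]$ and $\langle u,\varepsilon i^3e_i\rangle=\varepsilon i$, so $h_p(u)=+\infty$.

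(ii) Suppose first that $X$ does not contain $c_0$. Let $A$ be bounded, and let $h_p=\sigma_A$ on $\operatorname{ext}A^\circ$. By Theorem 2 and (4), it suffices to show that $C=[p\le1]$ is bounded. Assume that it is not.

The gauge $q=\sigma_{A^\circ}$ lies between two positive multiples of the norm. By (4), the sets $D_k=\{u\in A^\circ:\sigma_C(u)\le k\}$ cover $\operatorname{ext}A^\circ$. Put $q_k=\sigma_{D_k}$, so that $0\le q_k\le q_{k+1}\le q$. Normalizing an unbounded sequence of $C$, we obtain vectors $y_m$ with
$$q(y_m)=1,\qquad\lim_mq_k(y_m)=0\quad\forall k .$$
Define the continuous sublinear function $\nu=\sup_k(1+1/k)\,q_k$. Each $x$ attains its maximum over $A^\circ$ at an extreme point, so $q(x)=q_k(x)$ for some $k$. Hence
$$\nu(x)>q(x)\qquad\forall x\ne0.\tag{8}$$

We claim that, if $\nu(x)<1$ and $0<t\le(1-q(x))/2$, then $\nu(x+ty_m)<1$ for all large $m$. Indeed, choose $k_0$ with $(1+1/k_0)(q(x)+t)<1$. This number bounds the terms of index $k\ge k_0$ in the definition of $\nu(x+ty_m)$. The remaining terms are at most $\nu(x)+2t\,q_{k_0}(y_m)$, which proves the claim.

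Starting from $F_0=\{0\}$, we can therefore construct finite subsets of $[\nu<1]$ by
$$t_j=\tfrac12\big(1-\max_{F_{j-1}}q\big),\qquad F_j=F_{j-1}\cup(F_{j-1}+t_jy_{m_j}),$$
taking $m_j$ large enough. The set $F=\bigcup F_j$ consists of the finite subsums of $\sum t_jy_{m_j}$, and it is bounded. By the Bessaga–Pełczyński theorem [2], in a Banach space without $c_0$, a series with bounded finite subsums converges unconditionally.

So $\overline F$ is compact and $t_j\to0$. Hence some $x\in\overline F$ satisfies $q(x)=1$ and $\nu(x)\le1$, contrary to (8).

Suppose next that $X$ has a subspace $X_0$ isomorphic to $c_0$, with basis $(e_i)$ equivalent to the canonical one. Let $(u_i)$ be a bounded sequence of extensions of the coordinate functionals. Let $A$ be the unit ball of the equivalent norm
$$\max\{\sup_i|\langle u_i,x\rangle|,\ \operatorname{dist}(x,X_0)\}.$$
The cluster points of $(u_i)$ vanish on $X_0$. So Milman's theorem gives $\operatorname{ext}A^\circ\subset\{\pm u_i:i\ge1\}\cup X_0^\perp$.

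For $x_n=ne_n$, the function (5) therefore equals $\sigma_A$ on $\operatorname{ext}A^\circ$. As $A_{\operatorname{ext}A^\circ}=A$, Lemma 2 applies. Since $(x_n)$ is unbounded, the resulting $h_p$ takes the value $+\infty$ somewhere on $X^*=B$. ∎

## 5. A general zero duality gap theorem

We can now state the improved criterion.

**Theorem 6.** *Let $g\in\Gamma_0(X,Y,S)$, with $A=g^{-1}(-S)\neq\emptyset$, and put $p=p_{CB}$. Let $T$ be any test set for $A$, for instance:*

*α) $T=\operatorname{ext}(A-a)^\circ$, if $a\in\operatorname{int}A$;*

*β) $T=\operatorname{ext}\{u:\sigma_{A-a}(u)+\|u\|\le1\}$, if $X$ is normed and $a\in A$;*

*γ) any $T\subset B$ with $A_{T\cap\Phi}=A_\Phi$ for all faces $\Phi\ne B$, if $X=\mathbb R^d$.*

*Let $-T\subset\mathcal F\subset\Sigma(A)$. The following are equivalent:*

*(i) $p$ penalizes every member of $\mathcal F$, and the sets $A$ and $[p\le1]$ have the same barrier cone;*

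*(ii) $p$ penalizes every member of $\Sigma(A)$;*

*(iii) the duality gap of $P(f,g)$ is zero for every convex $f\in\Sigma(A)$;*

*(iv) the directional derivative of $p^*$ at $0$ is $\sigma_A$.*

*The condition on barrier cones can be deleted from (i) when $T$ is a strong test set. This is so for $T=B$, in case γ), and in case α) when $A$ is bounded and $X$ is a Banach space not containing $c_0$.*

*Moreover, every objective outside $\Sigma(A)$ fails to be penalized by some $p\in\Gamma(A)$ satisfying (iv).*

*Proof of Theorem 6:* The sets in α), β) and γ) are test sets by Theorems 2 and 4.

Statement (i) implies that $p$ has finite gaps and that $h_p=\sigma_A$ on $T$, so it implies (iv). Theorem 1 gives (iv) ⇒ (ii), and relation (1) gives (ii) ⇒ (iii). Since $X^*\subset\Sigma(A)$, (iii) implies (iv). Finally, (ii) and (iv) together imply (i), by (4).

The assertions on strong test sets follow from Definition 2, Theorem 4 and, after a translation, Theorem 5. The last assertion is part of Theorem 1. ∎

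Taking $T=B$ and $X^*\subset\mathcal F\subset\Xi(A)$, we recover the equivalence of (i) and (ii) in the theorem of Ernst & Volle. Their conditions (iii) and (iv) may therefore be added to the list above.

## References

[1] L. Ban, W. Song, Duality gap of the conic convex constrained optimization problems in normed spaces, *Math. Program.* 119 (2009), 195–214.

[2] C. Bessaga, A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, *Studia Math.* 17 (1958), 151–164.

[3] J. M. Borwein, R. S. Burachik, L. Yao, Conditions for zero duality gap in convex programming, arXiv:1211.4953.

[4] B. Cascales, V. P. Fonf, J. Orihuela, S. Troyanski, Boundaries of Asplund spaces, *J. Funct. Anal.* 259 (2010), 1346–1368.

[5] B. Cascales, J. Orihuela, A. Pérez, One-side James' compactness theorem, arXiv:1508.00496.

[6] T. Champion, Duality gap in convex programming, *Math. Program.* 99 (2004), 487–498.

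[7] M. Dudík, R. E. Schapire, M. Telgarsky, Convex analysis at infinity: an introduction to astral space, arXiv:2205.03260.

[8] E. Ernst, M. Volle, Zero duality gap for convex programs: a general result, preprint (we follow its numbering). See also: Generalized Courant–Beltrami penalty functions and zero duality gap for conic convex programs, *Positivity* 17 (2013), 945–964.

[9] E. Ernst, M. Volle, Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem, *J. Optim. Theory Appl.* 158 (2013), 668–686.

[10] E. Ernst, M. Volle, Zero duality gap and attainment with possibly non-convex data, *J. Convex Anal.* 23 (2016), 615–629.

[11] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, *Banach Space Theory*, Springer, 2011.

[12] V. P. Fonf, Weakly extremal properties of Banach spaces, *Math. Notes* 45 (1989), 488–494.

[13] V. P. Fonf, J. Lindenstrauss, Boundaries and generation of convex sets, *Israel J. Math.* 136 (2003), 157–172.

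[14] V. Jeyakumar, G. Li, New dual constraint qualifications characterizing zero duality gaps of convex programs and semidefinite programs, *Nonlinear Anal.* 71 (2009), e2239–e2249.

[15] O. F. K. Kalenda, (I)-envelopes of unit balls and James' characterization of reflexivity, *Studia Math.* 182 (2007), 29–40.

[16] J.-E. Martínez-Legaz, Lexicographical characterization of the faces of convex sets, *Acta Math. Vietnam.* 22 (1997), 207–211.

[17] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

[18] J. Rainwater, Weak convergence of bounded sequences, *Proc. Amer. Math. Soc.* 14 (1963), 999.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[20] S. Simons, A convergence theorem with boundary, *Pacific J. Math.* 40 (1972), 703–708.
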